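# Compilation and Uncomputability of Subgoal Interleaving in Recursive Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgoal-ordering algorithms optimize one conjunction at a time. An interpreter that interleaves subgoals from different rule bodies can do arbitrarily better on a recursive program. We study the best achievable cost of finding all solutions of a Datalog goal, in the model where each binding pattern has an average cost and an average number of solutions.

Suppose that all modes are available, the optimal cost is finite, and the program is linear or, more generally, satisfies a convergence condition on its number of solutions. Then finite unfolding and subgoal ordering produce a left-to-right Prolog program whose cost is within a factor $1+\varepsilon$ of the best computation rule. For a fixed program, goal and control values, its size is polynomial in $1/\varepsilon$.

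When some modes are unavailable, no comparable method exists. We construct one linear program that has a computation rule of finite expected cost, although every computable rule has infinite expected cost on it.

## 1. Introduction

At every step, the interpreter of a logic program must decide which subgoal to work on. The decision does not affect the answers, and the hope behind logic programming was that it could be left to the machine (Kowalski, 1979). For a single conjunction, much of this hope has been realized. Smith and Genesereth (1985) and Natarajan (1987) showed how to find a cheapest ordering from the average cost and number of solutions of each subgoal. The Divide-and-Conquer (DAC) algorithm of Ledeniov and Markovitch (1998) unifies their methods.

Optimal rule bodies do not make an optimal program. It may pay to start one subgoal, suspend it, work on another, and return to the first after many recursive calls. Ledeniov and Markovitch list the adaptation of their algorithm to such *interleaving* methods as an open direction. They also suggest applying it to unfolded rules, and they extend it to predicates that can be called only in some modes.

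Our aim is to determine whether control can be generated that competes with *every* computation rule on a whole recursive program. We use their cost model, with subgoals classified by binding patterns, and consider Datalog programs. The answer turns on the availability of modes.

- **All modes available.** If the optimal cost is finite and the goal is *subcritical* (Section 3.1), unfolding to depth $O(\log(1/\varepsilon))$ and ordering the resulting goals comes within a factor $1+\varepsilon$ of the optimum (Theorem 1). The constants depend on the program, the goal and the control values. Subgoals may share variables freely. For linear programs, and for goals without solutions, subcriticality needs no separate assumption.
- **Some modes unavailable.** There is a fixed linear program whose optimal cost is finite, but on which every computable rule has infinite cost (Theorem 2 and Corollary 1). This holds even though the control values are known exactly and the time spent on choosing subgoals is free.

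Section 2 defines the problem and reviews earlier work. Section 3 presents the compilation algorithm and its analysis. Section 4 proves uncomputability. Section 5 discusses limitations and concludes.

## 2. Background: Control for Whole Programs

We first fix the class of programs, then extend the cost of an ordering to arbitrary computation rules, and finally discuss related work.

### 2.1 Conventions and Assumptions

Predicates are either *base* or *derived*. A derived predicate is defined by a finite list of function-free clauses

$$p(X_1,\ldots,X_j)\leftarrow B_1,\ldots,B_m.$$

The head variables are distinct, and each occurs in the body. The list may be empty and may repeat clauses. A program is *linear* if each body contains at most one derived subgoal. A *goal* is a finite multiset of subgoals. We seek all solutions of a nonempty initial goal $G$, counted with multiplicity.

As in the experiments of Ledeniov and Markovitch, a successful call binds all its variables, and control values depend only on binding patterns. We therefore write $*$ for every bound argument. The *class* of a subgoal is the subgoal up to renaming of variables. There are finitely many classes.

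Each class $A$ has a rational *step cost* $c(A)\ge1$. Each base class also has a rational average number of solutions $n(A)\ge0$. A base class may be *unavailable*, in which case $c(A)=\infty$. The values must be *consistent*: for a goal of base subgoals, the product of the values $n$ is the same in all execution orders that use available classes.

**Definition:** The control values are *unrestricted* if all classes are available, and each base predicate has $n>0$ in all its classes or $n=0$ in all its classes.

An example is the usual estimate $n(A)=\rho d^{\,j}$ with any finite step costs. Here $\rho$ is the density of the relation, $d$ is the domain size, and $j$ is the number of distinct free variables of $A$.

### 2.2 The Cost of a Computation Rule

Each node $u$ of a *derivation tree* carries a goal and a weight $w(u)$, the expected number of times it is reached. The root has weight 1. At every node with a nonempty goal, a *computation rule* selects a subgoal $A_u$. The selection may depend on the entire path from the root.

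- If $A_u$ is derived, there is one child of weight $w(u)$ for each clause. In it, $A_u$ is replaced by the clause body, with fresh local variables.
- If $A_u$ is base, there is one child of weight $w(u)n(A_u)$. In it, $A_u$ is removed and its variables are bound. There is no child if $n(A_u)=0$.

The cost of the rule is

$$\sum_u w(u)\,c(A_u).$$

For an ordered sequence of base subgoals, this is Equation 5 of Ledeniov and Markovitch. Let $Opt(R)$ be the infimum of the cost over all rules for a goal $R$.

The least cost $V_h(R)$ of the first $h$ steps satisfies $V_0=0$, $V_h(\emptyset)=0$, and

$$V_{h+1}(R)=\min_{A\in R}\Big\{c(A)+\sum_{R'}w(R')V_h(R')\Big\},\tag{1}$$

where $R'$ ranges over the children obtained by selecting $A$ at a root $R$. The following fact is standard in dynamic programming (Strauch, 1966).

**Lemma 1** *$V_h(R)$ increases to $Opt(R)$, and some rule attains $Opt(R)$.*

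**Proof:** Every rule costs at least $V=\lim_h V_h$. The minimum and the sum in Equation 1 are finite in extent, so $V$ satisfies the same equation. A rule that always selects a minimizer for $V$ spends at most $V(R)$ in its first $h$ steps, by induction on $h$. □

**Example 1** Consider the goal $p(*)$ and the program

$$p(X)\leftarrow s(X,Y),\,p(Y).\qquad\quad s(X,Y)\leftarrow e(X,Y),\,f(X,W).$$

Use unit step costs and the usual estimate, with $n(e(*,Y))=1/2$ and $n(f(*,W))=4$. Calling $p$ before $s$ leaves the weight unchanged, and completing $s$ before $p$ at least doubles it. Thus every non-interleaving rule has infinite cost. The rule that reduces $p$, reduces $s$, calls $e$ and postpones $f$ costs $3(1+\frac12+\frac14+\cdots)=6$.

### 2.3 Related Work

The ordering algorithms cited above optimize a single conjunction. So does the literature on join ordering, from Ibaraki and Kameda (1984) to recent exact and approximate algorithms (Stoian, 2026; Ottavy et al., 2026). Ullman and Vardi (1988) treat recursive programs with restricted modes, but ask for feasible orderings of rule bodies rather than cheap ones.

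For termination without mode restrictions, a universal computable control is known: a fair rule terminates whenever any rule does (Ruggieri, 2001; Pedreschi, Ruggieri, & Smaus, 2002). *Compiling control* turns a given computation rule into a Prolog program (Bruynooghe, De Schreye, & Krekels, 1989). A central obstacle there is the appearance of goals of unbounded length (Nys & De Schreye, 2018). We borrow the synthesis step of that method. Our contribution is to find the rule and to bound the loss caused by splitting long goals.

Many semantic properties of Datalog programs are undecidable (Gaifman, Mairson, Sagiv, & Vardi, 1993), as are termination problems for multi-exit recursive Markov decision processes (Etessami & Yannakakis, 2015). In our setting the controller chooses only the order of subgoals, and the main negative result concerns the control itself, for one fixed program. Its proof adapts two known ideas: charging a weighted automaton for misreporting a counter (Almagor, Boker, & Kupferman, 2011), and storing a machine's memory in scaled numerical quantities (Koiran, Cosnard, & Garzon, 1994).

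## 3. Compiling Control When All Modes Are Available

Throughout this section the control values are unrestricted. A base predicate with $n=0$ behaves like a derived predicate without clauses, so we assume that all values $n$ are positive. Constants may depend on the program, its control values and $G$.

We present the algorithm and show that its stopping test certifies near-optimality. The rest of the section proves that the test is soon passed.

### 3.1 Numbers of Solutions

A *complete unfolding* $\Phi$ of a goal is a finite choice of clauses that leaves no derived subgoal unreduced. Let $|\Phi|$ count all its subgoal occurrences, and let $N(\Phi)$ be the product of the values $n$ when its base subgoals are executed. Define

$$Sol_z(R)=\sum_\Phi N(\Phi)z^{|\Phi|},\qquad Sol(R)=Sol_1(R).$$

Under any rule, each $\Phi$ corresponds to exactly one successful leaf, of weight $N(\Phi)$ and depth $|\Phi|$.

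Write $R''|R'$ for $R''$ with the variables of $R'$ bound. Every variable of $R'$ occurs in a base subgoal of each complete unfolding of $R'$. Hence, with $0\cdot\infty=0$,

$$Sol_z(R'\cup R'')=Sol_z(R')\,Sol_z(R''|R').\tag{2}$$

**Definition:** $G$ is *subcritical* if $Sol_z(G)<\infty$ for some $z>1$.

The children of a node have total weight at most a constant times its own, so $Opt(G)<\infty$ implies $Sol(G)<\infty$. Among goals of finite cost, the definition thus excludes only those whose series has radius of convergence exactly 1.

This boundary case cannot occur for a linear program. There, $Sol_z(A)$ counts weighted paths in a finite graph of classes, so it is a rational power series, and by Equation 2 so is $Sol_z(G)$. A rational series with nonnegative coefficients has a pole at its radius of convergence, when that radius is finite, and diverges there.

**Lemma 2** *There is a constant $\Lambda\ge1$ such that binding $j$ variables of a goal, while making the same selections, changes each node weight by a factor between $\Lambda^{-j}$ and $\Lambda^j$.*

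**Proof:** A selected base subgoal changes class only if it is the first selected base subgoal on its branch to contain one of the $j$ variables. Take $\Lambda$ to be the largest ratio of two values $n$. □

Consequently, whether $Opt$ or $Sol_z$ is finite, and whether $Sol$ is zero, does not depend on bindings. For a single subgoal these properties depend only on its predicate.

The values $Sol(A)$ are computable. By Equation 2 they form the least solution in $[0,\infty]$ of a finite polynomial system. The zero values belong to the predicates with no complete unfolding. After terms containing these are deleted, $Sol(A)$ is finite exactly when the equations on which it depends have a nonnegative real solution. The decision procedure of Tarski (1951) tests this and yields the least solution as algebraic numbers.

### 3.2 The Unfold-and-Order Algorithm

The algorithm interleaves optimally for $h$ steps. It then solves the remaining subgoals one after another, treating each in the same way.

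---

**Algorithm 1** (input: a goal $G$ with $Sol(G)<\infty$, and a rational $\varepsilon>0$)

For $h=1,2,\ldots$:

1. Let $\mathcal C=\{G\}$. Perform steps 2 and 3 for every $Q\in\mathcal C$, including members added along the way.
2. Using Equation 1, build a tree $T_Q$ of at most $h$ steps on each branch that attains $V_h(Q)$.
3. Assign a *call sequence* and an estimate $E(R)$ to each nonempty goal $R$ at depth $h$ of $T_Q$.
   - If some subgoals of $R$ have $Sol=0$, let $A$ be one of them with least $V_h(A)$. The sequence is $\langle A\rangle$, and $E(R)=V_h(A)$.
   - Otherwise, the sequence is an ordering $\langle A_1,\ldots,A_r\rangle$ of $R$, with prefixes $R_i$, that minimizes
   $$E(R)=\sum_{i=1}^r Sol(R_{i-1})\,V_h(A_i|R_{i-1}).$$

   Add to $\mathcal C$ the classes in which the members of the sequence are called.
4. Stop if every $Q\in\mathcal C$ satisfies
$$\sum_{R\text{ at depth }h\text{ of }T_Q}w(R)E(R)\le\frac{\varepsilon}{1+\varepsilon}V_h(Q).$$

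---

The minimization in step 3 is the problem that DAC solves, with control values $V_h$ and $Sol$.

The output defines a computation rule. To solve $Q$, follow $T_Q$. At depth $h$, solve the members of the call sequence recursively, each to completion.

This rule is a finite Prolog program. For each node $u$ that selects a derived subgoal, introduce a predicate $q_u$ that carries the arguments of the goal at $u$ and has step cost $c(A_u)$. Give it one clause for each child of $u$. The body lists the base subgoals selected next. Unless the branch succeeds first, these are followed by the next predicate $q_{u'}$ or by the call sequence. Derived subgoals in a call sequence are renamed to the root predicates of their trees, and the query is rewritten like a body. Left-to-right execution reproduces the rule step for step.

**Lemma 3** *If Algorithm 1 stops, its output costs at most $(1+\varepsilon)V_h(G)\le(1+\varepsilon)Opt(G)$.*

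**Proof:** Put $\eta=\varepsilon/(1+\varepsilon)$. A call to $Q$ of weight $w$ spends $wV_h(Q)$ inside $T_Q$. The $i$-th member of the call sequence of $R$ is then called with total weight $w\,w(R)Sol(R_{i-1})$. By step 4, the calls at the next nesting level spend at most $\eta wV_h(Q)$ inside their own trees. Summing over the nesting levels gives at most $V_h(G)/(1-\eta)$. □

### 3.3 The Structure of Goals of Finite Cost

Assume from now on that $Opt(G)<\infty$, and fix $z>1$ with $Sol_z(G)<\infty$.

**Definition:** A goal $R$ is *tame* if $Opt(R)$ and $Sol_z(R)$ are finite. A tame subgoal is *productive* if $Sol>0$, and *failing* if $Sol=0$.

**Lemma 4** *A goal is tame if and only if all its subgoals are productive or one of them is failing. Every child of a tame goal is tame, whichever subgoal is selected.*

**Proof:** For the first claim, Lemma 2 lets us assume that $R=\{A_1,\ldots,A_r\}$ has no free variables. Descendants of different $A_i$ then share no variables.

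The condition is sufficient: run a failing subgoal alone, or run the productive subgoals one after another, and use Equation 2. For necessity, let $R$ be tame.

1. *Suppose $Sol(R)>0$.* By Equation 2, $0<Sol(A_i)\le Sol_z(A_i)<\infty$. Fix $i$ and a complete unfolding of the other subgoals. In a finite-cost tree for $R$, keep only the branches that follow this unfolding, and contract the steps that do not act on descendants of $A_i$. The result is a derivation tree for $A_i$. Each branch has boundedly many contracted steps, so weights change by a bounded factor. Thus $Opt(A_i)<\infty$, and $A_i$ is productive.

2. *Suppose $Sol(R)=0$.* In a finite initial part of a derivation tree, call a node an *end* if no selection has been made there. Successful leaves are ends. Let $\mu(Q)\le1$ be the infimum of the total weight of the ends, over all finite initial trees for $Q$. For every selection in $Q$,
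$$\mu(Q)\le\sum_{Q'}w(Q')\mu(Q').\tag{3}$$
If $Q$ is a single subgoal, $\mu(Q)$ is the minimum of 1 and this sum.

   A finite-cost tree for $R$ has no successful leaves, and the weights of its levels tend to zero. Hence $\mu(R)=0$.

   In any tree for $R$, give a node the potential $w\prod_i\mu(Q_i)$, where $Q_i$ consists of the descendants of $A_i$ in its goal. By Equation 3, expanding a node does not decrease the total potential of the ends. Potential never exceeds weight, so $\mu(R)\ge\prod_i\mu(A_i)$.

   Call a subgoal *vanishing* if $\mu=0$. By Lemma 2 this depends only on its predicate, and the preceding argument shows that every goal with $\mu=0$ contains a vanishing subgoal. A vanishing subgoal is derived, and each of its clause bodies has $\mu=0$. Therefore every goal derived from it again contains a vanishing subgoal. In particular, it has no solutions.

   For each vanishing class, choose a finite tree whose ends weigh at most $1/2$. At each end, pick a vanishing subgoal and repeat, ignoring the other subgoals. This costs at most twice the largest cost of the chosen trees. Thus vanishing subgoals are failing, and $R$ contains one.

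For the second claim, let $A$ be selected in a tame goal. If another subgoal is failing, it remains in every child. Otherwise $A$ is tame, and so are the goals produced by the only possible step from $A$ alone. If $A$ is failing, these goals have no solutions and contain failing subgoals. If $A$ is productive, so are all the unselected subgoals. In both cases the children satisfy the first claim. □

For a nonempty tame goal, put $L(R)=1$ if it contains a failing subgoal. Otherwise put

$$L(R)=\min_{\text{orderings of }R}\ \sum_{i=0}^{|R|-1}Sol(R_i).$$

This counts the calls made when $R$ is solved without interleaving. If $\beta$ is the largest optimal cost of a tame class, then

$$Opt(R)\le\beta L(R).\tag{4}$$

### 3.4 Ordering of Long Goals

After $h$ steps a goal may contain a number of subgoals proportional to $h$, and a poor ordering of it can be exponentially expensive. We show that derived goals always have orderings in which the number of solutions is controlled at every prefix.

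Let $\omega$ bound the arities and the numbers of variables in $G$ and in each clause.

**Definition:** A goal is *narrow* if every collection of $r\ge2$ of its subgoals can be split into two parts, each of size at most $2r/3$, that share at most $\omega$ free variables.

Deleting subgoals and binding variables preserve narrowness.

**Lemma 5** *Every goal derived from $G$ or from a single subgoal is narrow.*

**Proof:** Its subgoals are leaves of a partial proof tree, in which the children of a subgoal are the members of its clause body and the root represents the initial goal. Replace each branching node by a binary tree. A variable occurring on both sides of an edge belongs to the clause instance, or initial goal, from which that edge arose. Thus there are at most $\omega$ such variables.

Mark $r$ leaves. Descend from the root, always to a child with the most marked leaves, until at most $2r/3$ remain below. More than $r/3$ then remain, so the last edge gives the split. □

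**Lemma 6** *There is a constant $a$ such that every narrow goal $R$ of $r\ge1$ productive subgoals has an ordering whose prefixes satisfy*

$$Sol(R_i)\le(i+1)^a\,Sol(R)^{i/r}\qquad(0\le i\le r).$$

**Proof:** Let $f=\ln Sol$ and $b=\omega\ln\Lambda$. For $r\ge2$, split $R$ into parts $R'$ and $R''$ of sizes $r'$ and $r''$, as in the definition. Equation 2 and Lemma 2 give $f(R')+f(R'')\le f(R)+b$. We can therefore name the parts so that

$$\frac{f(R')}{r'}\le\frac{f(R)+b}{r}.$$

Order $R'$ recursively, and follow it by the recursive ordering of $R''|R'$.

Define the excess $e_R(i)=f(R_i)-(i/r)f(R)$. It is zero if $i=0$ or $r=1$. For $i\le r'$,

$$e_R(i)\le e_{R'}(i)+bi/r.\tag{5}$$

For $i>r'$, put $t=(i-r')/r''$. Then $f(R_i)=(1-t)f(R')+tf(R)+e_{R''|R'}(i-r')$, and so

$$e_R(i)\le e_{R''|R'}(i-r')+b.$$

By induction, these two inequalities give $e_R(i)\le b\log_{3/2}r$.

Now fix $i\ge1$ and apply Equation 5 repeatedly, for as long as possible. The sizes encountered are at least $i$, and each is at most $2/3$ of the previous one. The added terms therefore total at most $3b$. The process stops at a goal of size at most $3i$, to which we apply the logarithmic bound. Hence

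$$e_R(i)\le3b+b\log_{3/2}(3i)\le a\ln(i+1)$$

for a suitable constant $a$. □

### 3.5 Termination and Complexity Analysis

The next lemma says that abandoning interleaving at depth $j$ costs only a constant per open branch, apart from an exponentially small term.

**Lemma 7** *There is a constant $C$ with the following property. Take any derivation tree for $G$ or for a tame class. Let $m_j=\sum w(R)$ and $\ell_j=\sum w(R)L(R)$, summed over its nonempty goals at depth $j$. Then*

$$\ell_j\le C\,(m_j+z^{-j/3}).$$

**Proof:** The case $j=0$ is absorbed in $C$. For $j\ge1$, each goal $R$ at depth $j$ is tame and narrow, and has at most $sj$ subgoals for a constant $s$.

Suppose $Sol(R)\le z^{-j/2}$. Either $R$ contains a failing subgoal and $L(R)=1$, or Lemma 6 gives

$$L(R)\le\sum_{i\ge0}(i+1)^a z^{-i/(2s)}.$$

Both bounds are constants, so these goals contribute $O(m_j)$.

For each remaining goal, Lemma 6 gives

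$$L(R)\le(sj)^{a+1}\max\{1,Sol(R)\}\le(sj)^{a+1}z^{j/2}Sol(R).$$

Successful leaves below these goals have depth at least $j$. Thus $\sum w(R)Sol(R)\le z^{-j}Sol_z(Q)$, where $Q$ is the root goal. Their contribution is $O(j^{a+1}z^{-j/2})=O(z^{-j/3})$. □

**Theorem 1** *Let the control values be unrestricted, and let $G$ be subcritical with $Opt(G)<\infty$. For every rational $0<\varepsilon\le1/2$, Algorithm 1 stops with $h=O(\log(1/\varepsilon))$. Its output is a Prolog program whose left-to-right cost is at most $(1+\varepsilon)Opt(G)$. The size of the output and the number of arithmetic operations are $(1/\varepsilon)^{O(1)}$. The constants depend on the input program, its control values and $G$.*

**Proof:** Lemma 3 gives the cost bound once the algorithm stops.

A class with no solutions that is not failing has $Opt=\infty$. By Lemma 1, its value $V_h$ exceeds $\beta$ for all sufficiently large $h$. For such $h$, Lemma 4 shows that step 3 calls only tame classes, and $E(R)\le\beta L(R)$.

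Fix $Q\in\mathcal C$, and let $t_j$ be the cost of levels $j,\ldots,h-1$ of $T_Q$. By Equation 4 and Lemma 7,

$$t_j=\sum_{R\text{ at depth }j}w(R)V_{h-j}(R)\le\beta\ell_j\le C'(m_j+z^{-j/3})$$

for a constant $C'\ge2$. Every step costs at least 1, so for $j<h$,

$$t_{j+1}\le t_j-m_j\le(1-1/C')\,t_j+z^{-j/3}.$$

Choose $\gamma<1$ larger than both $1-1/C'$ and $z^{-1/3}$. Since $t_0\le Opt(Q)$, we obtain $t_j=O(\gamma^j)$, uniformly in $h$. Moreover, $m_h=O(m_{h-1})$ and $m_{h-1}\le t_{h-1}$. The left side of the test in step 4 is therefore at most $\beta\ell_h=O(\gamma^h)$. Since $V_h(Q)\ge1$, the test is passed for some $h=O(\log(1/\varepsilon))$.

A goal reachable within $h$ steps is determined by its selected subgoal occurrences and their clauses, regardless of their order. These form a rooted subtree of size $O(h)$ in a tree of bounded degree, and there are $2^{O(h)}$ such subtrees. Each goal has $r=O(h)$ subgoals, and dynamic programming over subsets orders it in $O(r^22^r)$ operations (Ledeniov & Markovitch, 1998, Algorithm 3). The total work and output size are $2^{O(h)}$. □

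## 4. Uncomputability When Some Modes Are Unavailable

Section 3 rests on Lemma 2: calling a subgoal before its arguments are bound changes weights by only a bounded factor. Unavailable modes remove this freedom. A chain of waiting subgoals must then be executed in order, and its length can store a number.

We use such chains to simulate a machine. Before the simulation, a rule must bind a shared variable through one of two chains. When the machine halts, its output determines which chain is needed. A rule that predicted the output pays for one chain, and a rule that did not pays for both.

### 4.1 Construction of the Program

Let $U_1,U_2\subseteq\mathbb N$ be disjoint recursively enumerable sets. A *separator* is a function $s:\mathbb N\to\{1,2\}$ that equals $i$ on $U_i$.

Take a deterministic machine $\mathcal M$ with counters $1,\ldots,k$ that halts with output $i$ exactly on the inputs in $U_i$ (Minsky, 1967). Its instructions increment a counter, decrement a positive counter, test for zero, or halt. The input is in counter 1. We assume that the first instruction is a test.

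**Base predicates.** For finitely many positive rationals $a$, the predicate $g_a(X,Y)$ has $n=a$ and is available exactly when $X$ is bound. The predicate $stop(X,Y)$ has $n=0$ and is available exactly when both arguments are bound. Every available step costs 1. The values $n$ do not depend on bindings, so they are consistent.

**Tracks.** The derived predicates are the states of a finite automaton, and the clauses are its transitions. Each argument position is a *track*, which holds the last variable of a chain of subgoals. To *append a link $a$* to a track $T$, a clause includes $g_a(T,T')$ in its body and passes the fresh variable $T'$ to the next state. With a single track, the clause would be

$$q(T)\leftarrow g_a(T,T'),\ q'(T').$$

To *close* a chain, the clause appends a link 1 and passes $*$ instead. The goal $G$ is the start state with all arguments bound.

There are registers $0,\ldots,k$, each with an *old* and a *new* track. The *content* of a register chain is its number of links 4. There are also two *option* tracks $O_1,O_2$, a *debt* track $D$, and a *relief* track.

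**Rounds.** A round has integer multipliers $\lambda_0,\ldots,\lambda_k$. *Reading one unit* of register $i$ means appending a link $1/4$ to its old chain and $\lambda_i$ links 4 to its new chain. A round contains one loop for each register, which reads it any number of times. Its last transition closes the old chains and makes the new chains old. Connecting transitions enter and leave the loops. Paths through the round thus correspond one-to-one to *readings* $y\in\mathbb N^{k+1}$.

Each instruction is represented by a round. All its multipliers are 8, with these exceptions: incrementing counter $j$ uses $\lambda_j=32$, decrementing it uses $\lambda_j=2$, and halting uses 0 for all registers.

A test of counter $j$ replaces the loops for registers 0 and $j$ by a loop that reads one unit of both, followed by two alternatives. The first reads register 0 zero or more further times, and leads, after the rest of the round, to the instruction for the outcome zero. The second reads register $j$ one or more further times, and leads to the instruction for the outcome nonzero. There is still one path for each reading, and the outcome is zero exactly when $y_j\le y_0$.

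**Stages.** The automaton has three stages. The positive integers $M,K,H$ are chosen in Section 4.2.

1. A loop runs $Z\ge1$ times. Each pass appends $32M$ links 4 to the old chain of register 0, $16M$ links 4 to every other old chain, and one link 4 to each option. The next transition contains
$$g_1(O_1,X),\quad g_1(O_2,X),$$
and starts the relief track at the fresh variable $X$. It also passes on $O_1$ and $O_2$.
2. Counter 1 is incremented in any number $v\ge0$ of rounds. A *marker* transition ends the stage.
3. The rounds of $\mathcal M$ follow. After a halting round with output $i$ comes a *final* transition. It has $stop(D,O_i)$ in place of a derived subgoal, where $D$ is the end of the whole debt chain, and it closes the other tracks.

**Weights.** Give each transition a factor $\theta$, the product of the following numbers:

- $1/2$ for each link 4 that it appends to a register;
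- $2$ for each link $1/4$ that it appends to a register;
- $3^{-(k+1)}$ if it ends a round, and a further $1/2$ if that round is in stage 2;
- $1/8$ if it is a pass of the loop of stage 1.

Add to every transition a *toll* $g_{\theta/K}(*,W)$, with $W$ fresh, and let it append a link $K$ to the debt. Finally, let every transition of stage 3 append a link $1/H$ to the relief, and write its clause $H$ times.

This completes a linear program. Its goal has no solutions, since every complete unfolding contains $stop$.

### 4.2 Paths as Noisy Computations

A *path* $\pi$ is a sequence of transitions from the start state. It is *complete* if it ends with a final transition. Let $|\pi|$ be its length and $\|\pi\|$ its number of transitions in stage 3. It corresponds to $H^{\|\pi\|}$ sequences of clauses, which we call its *copies*.

Consider a register chain with content $x$ and reading $y$. The least product of the links in a prefix of this chain is $\min\{1,4^{x-y}\}$. Multiplying by the chain's share of the factors $\theta$ gives

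$$\tfrac13\,2^{y-x}\min\{1,4^{x-y}\}=\tfrac13\,2^{-|y-x|}.$$

The right side is a probability distribution on the integer $y-x$.

**Definition:** The *noisy run* with parameters $Z,v$ reads each content $x$ as $x+\xi$. The errors are independent, with $\Pr(\xi=j)=2^{-|j|}/3$. The run is abandoned if a reading is negative.

Let $\Pr(\pi)$ be the probability that the noisy run with the parameters of $\pi$ follows $\pi$. For a complete path,

$$\prod_{\text{transitions}}\theta\ \cdot\prod_{\text{chains read}}\min\{1,4^{x-y}\}=8^{-Z}2^{-v}\Pr(\pi).\tag{6}$$

Choose $M$ so that $2^M\ge8(k+1)$. Number the rounds $t=0,1,\ldots$ from the start of stage 2, and let $\xi_{i,t}$ be the error of register $i$ in round $t$.

**Lemma 8** *With probability at least $1-4^{-Z}$, all errors satisfy $|\xi_{i,t}|\le MZ(t+1)$. In that event, the noisy run is never abandoned and follows the entire computation of $\mathcal M$ on $v$.*

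**Proof:** Since $\Pr(|\xi|>m)\le2^{-m}$ for integers $m\ge0$, the event fails with probability at most

$$(k+1)\sum_{t\ge0}2^{-MZ(t+1)}\le2(k+1)2^{-MZ}\le4^{-Z}.$$

Let $\bar x_{i,t}$ be the content at the start of round $t$ when there are no errors. Then $\bar x_{i,t}\ge16MZ\,2^t$. If counter $j$ holds $\nu$, then $\bar x_{j,t}/\bar x_{0,t}=4^\nu/2$.

Suppose the noisy run has reached round $t$ along the correct instructions. By induction its readings satisfy

$$\frac{y_{i,t}}{\bar x_{i,t}}=1+\sum_{u\le t}\frac{\xi_{i,u}}{\bar x_{i,u}}.$$

The sum has absolute value at most $\frac1{16}\sum_{u\ge0}(u+1)2^{-u}=\frac14$. So all readings are positive. Also, $y_{j,t}/y_{0,t}\le5/6$ when $\nu=0$, and $y_{j,t}/y_{0,t}\ge6/5$ when $\nu\ge1$. The next instruction is therefore correct. □

It remains to choose $K$ and $H$. Let $N$ be the number of transitions, not counting copies. Let $B\ge1$ be an integer that bounds, for every transition, the product of $\theta$ and the numbers $\max\{1,a\}$ over its register and option links. Put $K=2NB$.

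Let $\pi_{Z,v}$ be the error-free path with parameters $Z,v$, stopped after the first round of stage 3. Every content at least doubles in each round, and the initial contents exceed $Z$. The length of an error-free round lies between its largest content and a constant multiple of that content. Hence $|\pi_{Z,v}|\le C_0\|\pi_{Z,v}\|$ for an integer $C_0$ that depends only on the automaton.

For each transition, take the product of $\min\{1,a\}$ over its subgoals $g_a$ other than the relief link. Let $\kappa$ be the least of these products. It does not depend on $H$. Choose $H\ge\kappa^{-C_0}$, so that

$$\kappa^{|\pi_{Z,v}|}\ge H^{-\|\pi_{Z,v}\|}.\tag{7}$$

### 4.3 From Separators to Computation Rules

**Lemma 9** *From every separator $s$ one can compute a rule of finite cost. An upper bound on this cost is computable from $\mathcal M$.*

**Proof:** After each reduction, the rule selects the new toll and then the new relief link, if there is one. It then proceeds to the next reduction, with two exceptions.

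- After the marker, it first selects all links of option $s(v)$ and the subgoal through which that option binds $X$. This makes the relief links available in turn.
- After a final transition with output $i$, it selects all links of each register chain with $y>x$. It then selects any remaining links of option $i$, the debt chain, and $stop$.

Assign each node to the path of the reductions made above it. Each copy of a path $\pi$ of length $m$ receives $O(m+1)$ nodes. Until the debt chain is begun, all tolls and relief links except possibly the newest have been selected. Such a node therefore weighs at most

$$KH\,(B/K)^m\,H^{-\|\pi\|}.$$

There are at most $N^m$ paths of length $m$. Summing over paths and copies, these nodes cost at most $KH\sum_m O(m+1)2^{-m}$.

Along the debt chain, weights grow by the factor $K\ge2$. The remaining nodes thus cost at most twice the total weight of the nodes that select $stop$. The options contribute $4^Z$ to such a weight if the output is $s(v)$, and $16^Z$ otherwise. By Equation 6, the sum of these weights over the copies of $\pi$ is, respectively,

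$$2^{-Z}2^{-v}\Pr(\pi)\qquad\text{or}\qquad 2^{Z}2^{-v}\Pr(\pi).$$

Since $s$ is a separator, Lemma 8 shows that the noisy run ends with an output other than $s(v)$ with probability at most $4^{-Z}$. The total weight is at most

$$\sum_{Z\ge1}\sum_{v\ge0}2^{-v}\big(2^{-Z}+2^Z4^{-Z}\big)=4.\qquad\square$$

### 4.4 From Computation Rules to Separators

Fix any rule of finite cost. It never selects an unavailable subgoal, so it executes each chain in order. Every goal has finitely many base subgoals, so every copy of every path occurs in its tree. Every copy of a complete path leads to a node that selects $stop$.

**Definition:** For a copy of $\pi_{Z,v}$, let $u$ be the node produced by its last reduction. The copy *votes $i$* if $X$ is bound at $u$ and was first bound by $g_1(O_i,X)$.

**Lemma 10** *Let $v\in U_i$ and $2^Z\ge2^{v+1}3^{(k+1)(v+1)}$. If a copy of $\pi=\pi_{Z,v}$ does not vote $i$, the subtree of its node $u$ costs at least $H^{-\|\pi\|}$.*

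**Proof:** If $X$ is free at $u$, no relief link has been selected. By Equation 7, $w(u)\ge\kappa^{|\pi|}\ge H^{-\|\pi\|}$, and the step at $u$ already costs enough.

Otherwise the other option has been executed in full. Let $\pi'$ be a complete path with output $i$ that extends $\pi$. Before $stop$ can be selected, the rule must execute the whole debt chain and option $i$ as well. These contribute $K^{|\pi'|}$ and, with the other option, $16^Z$.

Tolls and relief links have values at most 1, so omitting them cannot lower the weight. Each register chain contributes at least its least prefix product. By Equation 6, the node that selects $stop$ weighs at least

$$2^Z2^{-v}\Pr(\pi')\,H^{-\|\pi'\|}.$$

The given copy has $H^{\|\pi'\|-\|\pi\|}$ extensions along $\pi'$.

With probability $3^{-(k+1)(v+1)}$, the first $v+1$ rounds have no errors. Independently, the later errors obey the bounds of Lemma 8 with probability at least $1/2$. When both events occur, the run extends $\pi$ and outputs $i$. Summing over $\pi'$, the subtree costs at least

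$$H^{-\|\pi\|}\cdot2^Z2^{-v}\cdot\tfrac12\,3^{-(k+1)(v+1)}\ge H^{-\|\pi\|}.\qquad\square$$

**Theorem 2** *For every pair of disjoint recursively enumerable sets, one can construct a linear Datalog program with some unavailable modes, and a goal of finite optimal cost, such that:*

1. *every separator computes a computation rule of finite cost;*
2. *every computation rule of finite cost computes a separator.*

**Proof:** Separators exist, so Lemma 9 gives both finiteness and the first claim.

For the second claim, let $Z(v)$ be the least $Z$ satisfying the inequality of Lemma 10. Follow the rule along the finitely many copies of $\pi_{Z(v),v}$. Put $s(v)=1$ if more than half of them vote 1, and $s(v)=2$ otherwise.

If $v\in U_i$ and $s(v)\ne i$, at least half of the copies do not vote $i$. By Lemma 10, their subtrees together cost at least $1/2$. No path $\pi_{Z,v}$ is a prefix of another, so the subtrees for different $v$ are disjoint. Since the total cost is finite, $s$ errs on only finitely many inputs. Correcting these by a finite table gives a separator computable from the rule. □

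There are disjoint recursively enumerable sets with no computable separator (see Rogers, 1967). Fixing such a pair gives the main consequence.

**Corollary 1** *There is a fixed linear Datalog program with some unavailable modes, and a fixed goal of finite optimal cost, on which every computable computation rule has infinite cost.*

The value of the optimum is also out of reach.

**Corollary 2** *No algorithm, given a linear program with some unavailable modes, a goal $G$ and an integer $b$, distinguishes $Opt(G)\le b$ from $Opt(G)=\infty$.*

**Proof:** Take a machine whose halting does not depend on its input, and let each halting round be followed by both final transitions.

If the machine never halts, the noisy run completes a halting round with probability at most $4^{-Z}$. The proof of Lemma 9, with $s\equiv1$ and each complete run counted twice, gives a computable bound $b$.

If the machine halts, consider a rule of finite cost. Each copy of $\pi_{Z,0}$ fails to vote for at least one of the two outputs. By the proof of Lemma 10, the subtrees of these copies together cost at least 1 for every sufficiently large $Z$. This is a contradiction, so $Opt(G)=\infty$. Distinguishing the two cases would decide the halting problem. □

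## 5. Discussion

We close with the limits of the results and what they mean for the automatic generation of control.

### 5.1 Practical Issues

Both theorems concern the binding-pattern cost model. It treats averages as independent of context, does not distinguish bound values, and does not include tabling. It also does not charge for the $O(h)$ arguments carried by the compiled predicates. On the other hand, it charges competing rules nothing for deliberation, while the compiled program makes no ordering decisions at run time.

Algorithm 1 needs no estimate of the constants in its analysis, because its stopping test certifies the result. Those constants can be large, and we claim no polynomial bound in the size of the input program. If the optimal cost is infinite, the algorithm does not stop.

The program of Section 4 is artificial, but its restrictions are of a common kind: relations that can be searched only by their first argument, and a test that needs bound arguments. Its goal is subcritical. Making all its modes available, at any finite step costs, brings it under Theorem 1.

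### 5.2 Conclusions

For linear Datalog programs of finite optimal cost, we have a general positive answer when all modes are available and a general negative answer when modes may be restricted. In the first case, unfolding and subgoal ordering, the combination proposed by Ledeniov and Markovitch, approach the best possible interleaving arbitrarily closely. The same holds for nonlinear programs with subcritical goals. In the second case, every computable interpreter can be infinitely worse than the best control.

Two questions remain open for unrestricted control values. We do not know whether Theorem 1 has an analogue for nonlinear programs whose solution series has radius of convergence exactly 1. We also do not know whether finiteness of the optimal cost is decidable.
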